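# PIPS: Sampling from Bi-Lipschitz Autoregressive Flows Takes Sublinear but Polynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive flow evaluates a likelihood in one forward pass, while the standard way to sample from it takes one pass per token. In this paper, we study how much of this gap good conditioning can close. We introduce Pipelined Skipping Sweeps (PIPS), which inverts every autoregressive flow with $n$ tokens and condition number $\kappa$ to accuracy $\varepsilon$ in $O_\kappa(n^{1-c(\kappa)}\log(1/\varepsilon))$ parallel rounds, where $c(\kappa)>0$. It assumes neither contraction nor smoothness. We also prove that for every $\kappa>1$, every algorithm needs $n^{\alpha(\kappa)-o(1)}$ rounds, where $\alpha(\kappa)=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. This holds even if each round returns all derivatives at $2^n$ points. The optimal exponent therefore lies strictly between zero and one. It is $\Theta(\kappa-1)$ as $\kappa\to1$ and $1-\kappa^{-\Theta(1)}$ as $\kappa\to\infty$.

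## 1 Introduction

Autoregressive flows are expressive and have closed-form likelihoods, but they generate one token at a time. Residual flows can be inverted in a number of passes that does not depend on the dimension, at the price of forcing each residual block to be a contraction.

Exact-Lipschitz Flows (ELF; Gopal, 2021) were designed to have both advantages. ELF-AR is an autoregressive flow that is sampled with the fixed point iteration of residual flows. On CIFAR-10 it needs about 70 evaluations in place of 3072. However, it normalizes only the dependence of each output on its own input. The full residual map need not be a contraction, so Banach's theorem does not explain the speedup.

This raises a general question. Suppose that an autoregressive flow is well-conditioned, meaning that both it and its inverse are Lipschitz. How many rounds of forward passes does sampling take?

Let $R(n,\kappa)$ be the optimal number of rounds for $n$ tokens and condition number $\kappa$ (Section 3.2). Our main result is that, for an absolute constant $c>0$ and every $\kappa>1$,

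$$
n^{\alpha(\kappa)-o(1)}\le R(n,\kappa)\le O_\kappa\big(n^{\beta(\kappa)}\big),\tag{1.1}
$$

where

$$
\alpha(\kappa)=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}>0,\qquad
\beta(\kappa)=\min\Big\{51(\kappa-1),\ 1-\frac{c}{\kappa^2\log 2\kappa}\Big\}<1 .
$$

Thus any fixed condition number, however large, gives a polynomial speedup over sequential sampling. No fixed condition number above one, however close to one, guarantees polylogarithmic depth. Both of these conclusions also hold when the tokens are scalars, as in ELF-AR.

## 2 Related Work

### 2.1 Flows and Parallel Sampling

Behrmann et al. (2019) invert contractive residual blocks by fixed point iteration. Song et al. (2021) and Wiggers and Hoogeboom (2020) apply such iterations to autoregressive models. Song et al. also introduce block hybrids of Jacobi and Gauss–Seidel iteration, on which our algorithms build. Their worst-case guarantee is the sequential one.

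Gonzalez et al. (2025) relate the conditioning of a Markov recurrence to the convergence of parallel Newton methods. They obtain polylogarithmic time under stability and regularity assumptions. Our lower bound shows that conditioning alone cannot give such a result when each token may depend on the whole past.

Anari, Gao and Rubinstein (2024) and Anari et al. (2025) sample from *any-order* autoregressive models in $\tilde O(n^{2/3})$ and $\tilde O(n^{1/2})$ rounds, respectively. They note that no speedup is possible for general models with a fixed order. To our knowledge, ours is the first sublinear bound for autoregressive flows that assumes only a bounded condition number.

### 2.2 Lower Bounds and Lipschitz Maps

Dereziński, Epperly and Meyer (2026) show that a perfectly conditioned linear system can require linearly many products when the transpose is unavailable. Chen et al. (2026) refine this in terms of the location of the spectrum. Their hard matrices are not triangular, and any linear map is revealed by one Jacobian query. Our hard instances must therefore be nonlinear.

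We borrow several ideas. Hiding a chain of random directions, so that each round reveals only one, is due to Nemirovski (1994). Nearly isometric maps that rotate slowly with the logarithm of the radius appear in John (1961) and Matoušková (2002). Summing energy inequalities over a network of components is the method of Willems (1972). Overlapping successive sweeps is the wavefront schedule of Lamport (1974), and the dyadic decomposition in Lemma A.5 is that of the Rademacher–Menshov inequality.

## 3 Background

A flow generates $x=f^{-1}(z)$ from $z\sim\mathcal N(0,I_d)$. We write $x=(x_1,\dots,x_n)$ with tokens $x_t\in\mathbb R^w$, so that $d=nw$. The Euclidean norm is $|\cdot|$.

### 3.1 Autoregressive Flows

We call $f$ *autoregressive* if $f(x)_t$ depends only on $x_{\le t}$ and, for fixed $x_{<t}$, acts on each coordinate of $x_t$ by an increasing bijection of $\mathbb R$. Such an $f$ is a bijection with an autoregressive inverse. We call it *additive* if $f(x)_t=x_t+g_t(x_{<t})$. An additive flow has the form of an ELF-AR layer that uses only its output bias, with $g_t$ in place of the hypernetwork.

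Let $\mathcal F(n,\kappa)$ be the set of autoregressive flows on $n$ tokens, of any width $w$, such that

$$
\kappa^{-1/2}|x-x'|\le|f(x)-f(x')|\le\kappa^{1/2}|x-x'|\qquad\text{for all }x,x'.\tag{3.1}
$$

Every flow with $\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})\le\kappa$ satisfies this after multiplication by a scalar.

### 3.2 Parallel Inversion

An algorithm knows $n,w,\kappa$ and a target $y$. In each *round* it evaluates $f$ on a batch of points. It has *accuracy* $\varepsilon\in(0,1)$ if its output satisfies

$$
\mathbb E|\hat x-x^*|^2\le\varepsilon^2|x^*|^2,\qquad x^*=f^{-1}(y).
$$

Taking $y$ Gaussian then gives a sample within Wasserstein-2 distance $\varepsilon(\mathbb E|x^*|^2)^{1/2}$ of the model.

We define $R(n,\kappa)$ as the least number of rounds in which a randomized algorithm with batch size $n$ has accuracy $1/2$ for all $f\in\mathcal F(n,\kappa)$ and all $y$. Equation 1.1 holds equally for any batch size between $n$ and $2^n$.

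## 4 PIPS (Pipelined Skipping Sweeps)

In this section and in Appendix A, we multiply $f$ and $y$ by $\sqrt\kappa$, so that

$$
|x-x'|\le|f(x)-f(x')|\le\kappa|x-x'|.\tag{4.1}
$$

### 4.1 One Sweep

Divide the tokens into $M$ consecutive blocks. A sweep visits the blocks in order and solves each one given its updated prefix. We modify this by skipping each block independently with probability $\eta=1/(32\kappa^2)$.

The residual that the sweep meets at a block depends only on earlier decisions. It is therefore independent of whether that block is skipped, so the skipped blocks carry an $\eta$ fraction of the squared residuals in expectation. Good conditioning bounds the sum of these squares. In Lemma A.2, we deduce that a skipping sweep still halves the root mean square residual.

### 4.2 Overlapping Sweeps

One sweep saves an $\eta$ fraction of the time, but running several in succession would lose this saving. We therefore overlap them: a sweep may enter a block as soon as the previous sweep has left it. Each sweep keeps its own copy of the sequence. When $M$ is a sufficiently large polynomial in $\kappa$, a group of $J=\lceil\log_2 8\kappa\rceil$ sweeps finishes within $(1-\eta/4)M$ block times with high probability (Lemma A.3).

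### 4.3 Longer Sequences

After $J$ sweeps, the whole sequence is solved as accurately as each block was required to be. A block of a well-conditioned flow is itself a flow with the same constants, so the construction can be nested.

> **Algorithm 1.** $\mathrm{PIPS}_k(f,y,x)$, for at most $M^k$ tokens.
>
> 1. If $k=0$, repeat $x\leftarrow x+(y-f(x))/\kappa$ for $\lceil\kappa\log(1/\eta)\rceil$ steps and return $x$.
> 2. Form $M$ consecutive blocks of at most $M^{k-1}$ tokens. Mark each pair $(i,j)\in[J]\times[M]$ as skipped, independently with probability $\eta$.
> 3. If the overlapped schedule is longer than $(1-\eta/4)M$ block times, return $x$.
> 4. Set $x^0=x$. If $(i,j)$ is skipped, set $x^i_j=x^{i-1}_j$. Otherwise, as soon as its arguments are available, compute
> $$x^i_j=\mathrm{PIPS}_{k-1}\big(f(x^i_{<j},\cdot)_j,\ y_j,\ x^{i-1}_j\big).$$
> 5. Return $x^J$.

Each of the $\log_M n$ levels saves a factor $1-\eta/4$, which gives a power saving (Theorem A.1). The schedule does not depend on $f$, and the batch size can be made $n^\nu$ for any $\nu>0$.

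When $\kappa$ is close to one, adjacent intervals interact weakly. We can then update $\exp(\Omega(1/(\kappa-1)))$ blocks at once, which gives the exponent $51(\kappa-1)$ (Theorem A.2).

## 5 Limits of Sampling Efficiency

### 5.1 Fixed Point Iteration

The iteration used by ELF does not share these guarantees. In Proposition B.1, we give for every $\kappa>1$ a linear additive flow on which its error grows exponentially for $\Omega_\kappa(n)$ steps. All of the Lipschitz constants that ELF normalizes are zero for this flow.

### 5.2 Arbitrary Algorithms

In Theorem C.1, we prove the lower bound in Equation 1.1 using smooth additive flows. The hard flow passes a signal through a chain of $N\asymp n^\alpha$ random directions. The target reveals the first direction, and the solution lies close to the last.

The chain alternates two kinds of gates. A *linear gate* transmits slowly varying signals with little loss. A *hidden gate* transfers a signal between two random directions, but it is exactly the identity unless its input is already correlated with one of them. Each round therefore uncovers at most one new direction.

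The difficulty is that composing $2N-1$ gates could multiply their condition numbers. We avoid this by bounding the distortion of each gate in terms of signals that enter or leave the chain near that gate. These bounds add up to a condition number that does not depend on $N$.

Corollary C.1 transfers the result to scalar tokens and to sampling in total variation. Table 1 collects the bounds.

**Table 1.** The exponent of $n$ in the optimal number of rounds.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Every $\kappa>1$ | $\alpha(\kappa)$ | $\beta(\kappa)$ |
| $\kappa\to1$ | $(1-o(1))(\kappa-1)/\pi$ | $51(\kappa-1)$ |
| $\kappa\to\infty$ | $1-4/(\pi\sqrt\kappa)$ | $1-c/(\kappa^2\log2\kappa)$ |
| Scalar tokens | $c\min(1,\kappa-1)$ | $\beta(\kappa)$ |

## 6 Limitations

We do not determine the exact exponent. For large $\kappa$, its distance from one lies between constant multiples of $1/(\kappa^2\log\kappa)$ and $1/\sqrt\kappa$. The lower bound approaches one only for tokens of polynomial width.

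The results concern worst-case oracle complexity, and we report no experiments. The guaranteed saving is small for large $\kappa$, and it is a saving in rounds rather than in total evaluations. Equation 3.1 concerns the whole flow and is not enforced by the normalization in ELF. Finally, our sampler is accurate in Wasserstein distance; we do not claim accuracy in total variation.

## 7 Conclusion and Future Work

Good conditioning makes every autoregressive flow parallelizable, but only by a polynomial factor in the worst case. An architecture that guarantees polylogarithmic sampling depth needs more than a fixed bi-Lipschitz bound. It remains open whether the exponent tends to one for scalar tokens as $\kappa\to\infty$, and whether a sublinear total number of evaluations always suffices.

## References

- Anari, N., C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
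- Anari, N., R. Gao, and A. Rubinstein (2024). Parallel sampling via counting. *STOC*.
- Behrmann, J., W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen (2019). Invertible residual networks. *ICML*.
- Chen, C., E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel (2026). A new angle on matrix-vector complexity. arXiv:2611.31955.
- Copson, E. T. (1928). Note on series of positive terms. *J. London Math. Soc.* 3.
- Dereziński, M., E. N. Epperly, and R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- Gonzalez, X., L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman (2025). Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.
- Gopal, A. (2021). ELF: Exact-Lipschitz based universal density approximator flow. arXiv:2112.06997.
- John, F. (1961). Rotation and strain. *Comm. Pure Appl. Math.* 14.
- Lamport, L. (1974). The parallel execution of DO loops. *Comm. ACM* 17.
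- Matoušková, E. (2002). Almost isometries of balls. *J. Funct. Anal.* 190.
- Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.
- Song, Y., C. Meng, R. Liao, and S. Ermon (2021). Accelerating feedforward computation via parallel nonlinear equation solving. *ICML*.
- Wiggers, A. and E. Hoogeboom (2020). Predictive sampling with forecasting autoregressive models. *ICML*.
- Willems, J. C. (1972). Dissipative dynamical systems, Part I. *Arch. Rational Mech. Anal.* 45.

## Appendix A: Upper Bounds

Throughout the appendices, $\lesssim$ hides absolute constants. In this appendix, a *flow* is an autoregressive flow satisfying Equation 4.1, and $\eta=1/(32\kappa^2)$. For a random vector, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

**Definition A.1.** An $(\ell,T,Q)$-*solver* takes a flow on at most $\ell$ tokens, a target $y$ and a starting point $x$. Using at most $T$ rounds of at most $Q$ queries, it returns $x'$ with
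$$\mathbb E|y-f(x')|^2\le\eta\,|y-f(x)|^2.$$
Different calls use independent randomness.

On one token, each coordinate map has difference quotients in $[1,\kappa]$. Each update in Step 1 of Algorithm 1 therefore multiplies each residual coordinate by a number in $[0,1-1/\kappa]$. This gives a $(1,T_0,1)$-solver with $T_0=\lceil\kappa\log(1/\eta)\rceil$.

**Lemma A.1.** For an interval $I$ of tokens and a fixed prefix $x_{<I}$, the map $x_I\mapsto f(x_{<I},x_I)_I$ is a flow.

*Proof.* For the upper bound in Equation 4.1, complete two inputs with the same suffix and apply $f$. For the lower bound, complete their two outputs with the same suffix and apply $f^{-1}$, which is autoregressive and 1-Lipschitz. ∎

### A.1 Arbitrary Condition Numbers

**Lemma A.2.** Consider a sweep from $x$ to $x'$. It skips each block $j$ independently with probability at most $\eta$, setting $x_j'=x_j$. Otherwise it applies a solver to that block, with prefix $x'_{<j}$ and starting point $x_j$. Then
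$$\|y-f(x')\|\le\tfrac12|y-f(x)|.$$

*Proof.* Write $r=y-f(x)$, $r'=y-f(x')$ and $u_j=y_j-f(x'_{<j},x_j)_j$. The vector $u_j$ is determined before block $j$ is treated. If the block is skipped, then $r'_j=u_j$. Otherwise the conditional mean of $|r_j'|^2$ is at most $\eta|u_j|^2$. Hence
$$\mathbb E|r'_j|^2\le2\eta\,\mathbb E|u_j|^2 .$$
By Lemma A.1,
$$|x_j'-x_j|\le|u_j-r'_j|\le\kappa|x_j'-x_j|.$$
Induction on $j$ shows that all second moments are finite. Summing over $j$ gives $\|r'\|\le\|u\|/(4\kappa)$ and $\|u\|\le\|r'\|+\kappa\|x'-x\|$.

The lower Lipschitz bound for the whole flow gives $\|x'-x\|\le|r|+\|r'\|$. Combining these,
$$\|r'\|\le\tfrac14\big(|r|+2\|r'\|\big),$$
which is the claim. ∎

**Lemma A.3.** There is an absolute constant $C_0\ge8$ with the following property. Let $J=\lceil\log_28\kappa\rceil$ and let $M\ge(C_0\kappa)^3$ be an integer. Then an $(\ell,T,Q)$-solver yields an $(M\ell,\ (1-\eta/4)MT,\ JQ)$-solver.

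*Proof.* Use Steps 2–5 of Algorithm 1 with the given solver on blocks of at most $\ell$ tokens. Without Step 3, Lemma A.2 shows that the mean squared residual is multiplied by at most $4^{-J}\le\eta/2$.

Measure time in units of $T$ rounds. Job $(i,j)$ can start when jobs $(i-1,j)$ and $(i,j-1)$ have finished. It takes time zero if skipped and time one otherwise. The total time is thus the largest number of unskipped jobs on a monotone lattice path from $(1,1)$ to $(J,M)$. At most one job per sweep runs at once, so the batch size is at most $JQ$.

There are at most $M^J$ paths, each with $M+J-1$ jobs. By the Chernoff bound, a given path has fewer than $\eta M/2$ skips with probability at most $e^{-\eta M/8}$. For $C_0$ large enough,
$$J\le\eta M/4,\qquad M^Je^{-\eta M/8}\le\eta/2 .$$
So the schedule exceeds $(1-\eta/4)M$ with probability at most $\eta/2$. In that event Step 3 returns $x$, which contributes at most $(\eta/2)|y-f(x)|^2$ to the mean squared residual. ∎

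**Theorem A.1.** There is an absolute $c>0$ such that, for all $\kappa\ge1$ and $\nu\in(0,1]$, every flow in $\mathcal F(n,\kappa)$ can be inverted to accuracy $\varepsilon$ with batch size $n^\nu$ in
$$O\Big(\kappa\log(2\kappa)\ n^{1-c\nu/(\kappa^2\log2\kappa)}\ \log(2\kappa/\varepsilon)\Big)\quad\text{rounds.}$$

*Proof.* Take $M=\lceil(C_0\kappa)^{3/\nu}\rceil$ and $k=\lfloor\log_Mn\rfloor$. Applying Lemma A.3 $k$ times gives a solver for $M^k$ tokens with $T_0(1-\eta/4)^kM^k$ rounds. Its batch size is $J^k\le M^{\nu k}\le n^\nu$.

Divide the sequence into at most $2n/M^k$ blocks of at most $M^k$ tokens. One sweep without skipping takes at most
$$2T_0\,n(1-\eta/4)^k\le4T_0\,n^{1-\eta/(4\log M)}$$
rounds. Start at zero, where the residual is at most $\kappa|x^*|$, and perform $\lceil\log_2(\kappa/\varepsilon)\rceil$ sweeps. By Lemma A.2, $\|\hat x-x^*\|\le\|y-f(\hat x)\|\le\varepsilon|x^*|$. ∎

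### A.2 Condition Numbers Close to One

**Lemma A.4.** Let the interval $I'$ immediately follow the interval $I$. With all other inputs fixed, $x_I\mapsto f(x)_{I'}$ is $(\kappa^2-1)/2$-Lipschitz.

*Proof.* By Lemma A.1, the restriction to $I\cup I'$ has, almost everywhere, a Jacobian
$$D=\begin{pmatrix}D_{11}&0\\D_{21}&D_{22}\end{pmatrix}$$
with singular values in $[1,\kappa]$. The matrix $D^\top D-\frac{\kappa^2+1}2\,\mathrm{Id}$ has operator norm at most $(\kappa^2-1)/2$, and hence so does its block $D_{22}^\top D_{21}$. The singular values of $D_{22}$ are at least one, so the same bound holds for $D_{21}$. Integrate along almost every segment in the $x_I$ directions, and extend to all segments by continuity. ∎

**Lemma A.5.** Let $1<\kappa\le17/16$ and $m=\lfloor1/(16(\kappa-1))\rfloor$. Divide the tokens into $2^m$ consecutive blocks, some possibly empty. Obtain all $x_j'$ simultaneously by applying a solver to block $j$ with the *old* prefix $x_{<j}$ and starting point $x_j$. Then $\|y-f(x')\|\le\frac12|y-f(x)|$.

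*Proof.* Let $r=y-f(x)$ and $s_j=y_j-f(x_{<j},x_j')_j$. Then $\|s\|\le\sqrt\eta\,|r|\le|r|/5$. Lemma A.1, applied to each block, gives $|x'-x|\le|r-s|$.

For $0\le k\le m$, define $F^k_j=f(x_{<I},x'_I)_j$, where $I$ is the dyadic interval of $2^k$ blocks that contains $j$. Thus $F^0=y-s$ and $F^m=f(x')$.

On a pair of sibling intervals $I<I'$ of $2^k$ blocks each, $F^{k+1}-F^k$ vanishes on $I$. On $I'$ it equals
$$f(x_{<I},x'_I,x'_{I'})_{I'}-f(x_{<I},x_I,x'_{I'})_{I'}.$$
Applying Lemma A.4 and summing squares over the pairs gives $|F^{k+1}-F^k|\le2(\kappa-1)|x'-x|$. Therefore
$$\|y-f(x')\|\le\|s\|+\tfrac18\|x'-x\|\le\big(\tfrac15+\tfrac18\cdot\tfrac65\big)|r|\le\tfrac12|r|.\qquad∎$$

**Theorem A.2.** For $1<\kappa\le17/16$, every flow in $\mathcal F(n,\kappa)$ can be inverted to accuracy $\varepsilon$ with batch size $n$ in $O(n^{51(\kappa-1)}\log(2/\varepsilon))$ rounds.

*Proof.* Since $4^{-3}\le\eta$, three applications of Lemma A.5 form a solver. This multiplies the number of tokens by $2^m$ and the number of rounds by three. By induction, it uses at most one query per token in each round.

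We obtain a solver for $n$ tokens with at most $3T_0n^{(\log_23)/m}$ rounds. As $m\ge1/(32(\kappa-1))$, the exponent is at most $51(\kappa-1)$. Repeat this solver $O(\log(2/\varepsilon))$ times, starting at zero. ∎

For $\kappa>17/16$ we have $51(\kappa-1)>1$. Theorems A.1 and A.2 therefore give the upper bound in Equation 1.1.

## Appendix B: Fixed Point Iteration

Let $\Phi(z)=\sum_k\Phi_kz^k$ be bounded and analytic on the unit disc, with real coefficients. We also write $\Phi$ for the filter $(\Phi x)_t=\sum_k\Phi_kx_{t-k}$. On $\ell^2(\mathbb Z)$ this is the Fourier multiplier $\Phi(z)$, $|z|=1$. Its norm, and that of its restriction to $n$ consecutive times, is at most $\sup|\Phi|$.

**Proposition B.1.** For every $\kappa>1$ there is $c_\kappa>0$ such that, for all large $n$, there are a linear additive $f=\mathrm{Id}+g\in\mathcal F(n,\kappa)$ with scalar tokens and a target $y\ne0$ with the following property. The iteration $x^0=y$, $x^{k+1}=y-g(x^k)$ satisfies
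$$|x^k-x^*|\ge c_\kappa2^k|x^*|\qquad\text{for all }k\le c_\kappa n.$$

*Proof.* Let $b=\frac2\pi\log\kappa$, and let $f$ be the filter $\Phi(z)=\exp(b\arctan z)$ on $n$ times. Since $|\operatorname{Re}\arctan z|<\pi/4$, both $\Phi$ and $1/\Phi$ are bounded by $\sqrt\kappa$. Also $\Phi(0)=1$, so $f$ is additive.

Take $x^*=(1,0,\dots,0)$. Up to sign, $x^k-x^*$ consists of the first $n$ coefficients of $(1-\Phi)^{k+1}$. For $r=\tanh(\pi/b)<1$ we have $\Phi(\mathrm ir)=-1$. Evaluating the power series at $\mathrm ir$ gives
$$2^{k+1}\le\frac{|x^k-x^*|}{\sqrt{1-r^2}}+(1+\sqrt\kappa)^{k+1}\frac{r^n}{1-r}.$$
The last term is at most one when $c_\kappa$ is small, $n$ is large and $k\le c_\kappa n$. ∎

## Appendix C: Lower Bound

A *signal* is an element of $\ell^2(\mathbb Z)$ that vanishes for $t\le0$. Products of sequences are pointwise, $S$ is the unit delay, and $^*$ denotes the adjoint on $\ell^2(\mathbb Z)$. A map on tuples of signals is *additive* if its output at time $t$ is its input at time $t$ plus a function of earlier inputs. Compositions of additive maps are additive. We build such a map and then keep its first $n$ times.

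We use three classical facts.

1. For all $L$ and $\omega$, $\big|\sum_{k=1}^L\sin(k\omega)/k\big|\le2$.
2. The weighted Hardy inequality (Copson, 1928): for weights $m_t\ge0$,
$$\sum_tm_t\Big(\frac{\sum_{s\le t}m_sx_s}{\sum_{s\le t}m_s}\Big)^2\le4\sum_tm_tx_t^2,$$
where terms of zero weight are omitted.
3. For fixed $X\in\mathbb R^D$ and a uniformly random unit vector $e$, $\Pr(|\langle e,X\rangle|>s|X|)\le2e^{-Ds^2/2}$.

Fix $\lambda>1$ and $0<\delta\le\delta_0$, where $\delta_0\le1/10$ is a small absolute constant. Put $\alpha=\alpha(\lambda^2)$, so that $\cos(\pi\alpha/2)=2/(\lambda+\lambda^{-1})$. Define
$$L=\lceil e^{2/\delta}\rceil,\qquad\tau=L/\delta,\qquad P(z)=\frac{\sum_{k=1}^Lz^k/k}{\sum_{k=1}^L1/k}.$$
The filter $P$ averages strictly earlier values. On the unit circle, $|P|\le1$, $|1-P|\le L|1-z|$ and, by Fact 1, $|\operatorname{Im}P|\le\delta$.

Let $h(x)$ be the norm of $x$ after applying the multiplier $\min(1,\tau|1-z|)$. It measures the rapidly varying part of $x$. Comparing multipliers gives $h(Px)\le h(x)\le|x|$ and, for $1\le k\le L$,

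$$
|(1-S^k)x|\le2h(x),\qquad|(1-P^2)x|\le4h(x),\qquad|(P-P^*)x|\le2\delta h(x).\tag{C.1}
$$

Let $v$ be the unit signal proportional to $\sin(\pi t/(n+1))$ on $1\le t\le n$ and zero elsewhere. Then
$$|(1-S)v|=2\sin\frac{\pi}{2(n+1)}\le\frac\pi n.$$

Each gate below maps a pair of signals $(a,c)$ to a pair $(c',b)$. We call $c,c'$ the *carries* and $a,b$ the *side signals*. The identity gate is $c'=a$, $b=c$.

### C.1 Linear Gates

**Definition C.1.** Set
$$Z=\frac{\tau(1-z)}{\tau(1-z)+z},\qquad A=Z^\alpha,\qquad B=\frac{1-A}{1+A},\qquad G=\frac{2A^{1/2}}{1+A}.$$
The *linear gate* is $c'=Ga+Bc$, $\ b=-Ba+Gc$.

On the disc, the denominator of $Z$ has modulus at least one, so $|1-Z|\le|z|$. The principal powers are therefore analytic, with $|\arg A|\le\pi\alpha/2$, $|A|\le2$ and $|B|\le1$. Since $B(0)=0$ and $G(0)=1$, the gate is additive. Since $B^2+G^2=1$, its inverse is $a=Gc'-Bb$, $\ c=Bc'+Gb$.

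**Lemma C.1.** The linear gate satisfies

$$
|c'|^2+\lambda^{-1}|b|^2\le|c|^2+\lambda|a|^2,\qquad|c|^2+\lambda^{-1}|a|^2\le|c'|^2+\lambda|b|^2,\tag{C.2}
$$

and $h(c')\le3(|a|+|b|)$. It maps $(A^{1/2}c,\,c)$ to $(c,\,A^{1/2}c)$, and $|A^{1/2}v|^2\le(\pi\tau/n)^\alpha$.

*Proof.* Both inequalities in Equation C.2 follow if, at every point of the unit circle, the matrix
$$\begin{pmatrix}B&G/\sqrt\lambda\\G/\sqrt\lambda&-B/\lambda\end{pmatrix}$$
is a contraction. Its singular values $s_1\ge s_2$ have product $1/\lambda$, so $s_2<1$. By the choice of $\alpha$,
$$|G|^2=\frac{4|A|}{|1+A|^2}\le\frac{\lambda+\lambda^{-1}}2\cdot\frac{4\operatorname{Re}A}{|1+A|^2}=\frac{\lambda+\lambda^{-1}}2\,(1-|B|^2).$$
Hence $s_1^2+s_2^2=(1+\lambda^{-2})|B|^2+2|G|^2/\lambda\le1+\lambda^{-2}$. This says that $(1-s_1^2)(1-s_2^2)\ge0$, so $s_1\le1$.

On the circle, with $s=\tau|1-z|$, we have $s/(1+s)\le|Z|\le s$. Thus $|G|\ge\frac23|Z|^{\alpha/2}\ge\frac13\min(1,s)$, and
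$$h(c')\le3|Gc'|=3|a+Bb|\le3(|a|+|b|).$$

The image of $(A^{1/2}c,c)$ follows by substitution. Finally, $|A|\le s^\alpha$, so Jensen's inequality gives $|A^{1/2}v|^2\le(\tau|(1-S)v|)^\alpha$. ∎

### C.2 Hidden Gates

Let $N\ge3$ be an integer and $s_0=N^{-2/\delta}$. Choose a smooth nonincreasing function $\Psi$ with
$$\Psi=1\text{ on }[0,s_0],\qquad\Psi=1/N\text{ on }[1,\infty],\qquad s|\Psi'(s)|\le\delta\Psi(s).$$
For example, take $\Psi(s)=N^{-\chi(1+\delta\log s/(2\log N))}$, where $\chi$ is a smooth step from 0 to 1 on $[0,1]$ with $0\le\chi'\le2$.

**Definition C.2.** The *hidden gate* has an additional vector-valued input signal $\zeta$, which it leaves unchanged. It is defined by

$$
c'=a+K(c+b),\qquad b=c-K(a+c'),\qquad K=P(1-\psi)P.\tag{C.3}
$$

To specify the sequence $\psi$, put $p=a+b+c+c'$ and $q=a-b+c'-c$. For $1\le t\le n$, let
$$\xi_t=\big(\psi_t(Pp)_t,\ (Pq)_t\big),\qquad\rho_t^2=\sum_{s=1}^t|\xi_s|^2,\qquad\sigma_t^2=\rho_t^2+\sum_{s=1}^t|\zeta_s|^2,$$

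$$
\psi_t^-=\Psi(\rho_t),\qquad\psi_t^+=\Psi(10N/\sigma_t),\qquad\psi_t=1-(1-\psi_t^-)(1-\psi_t^+).\tag{C.4}
$$

At all other times, $\psi_t=1$.

These equations have a unique solution, computed in order of time. First, Equation C.3 expresses $c_t'-a_t$ and $b_t-c_t$ through earlier quantities. Next, Equation C.4 is a scalar fixed point equation for $\psi_t$. Its right side is at least $\max(\psi_t^-,\psi_t^+)$, so the differential of its logarithm is bounded by

$$
\delta\big(|d\log\rho_t|+|d\log\sigma_t|\big).\tag{C.5}
$$

A term is omitted if its amplitude is zero, since the corresponding factor is then locally constant. The derivatives of $\log\rho_t$ and $\log\sigma_t$ with respect to $\log\psi_t$ lie in $[0,1]$. The equation is therefore a $2\delta$-contraction in $\log\psi_t$, and its solution is smooth by the implicit function theorem.

The same recursion recovers $(a,c)$ from $(c',b,\zeta)$. Only times up to $n+L$ are changed. The hidden gate is thus a smooth additive diffeomorphism.

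Adding and subtracting the two relations in Equation C.3 gives the equivalent form

$$
2(a+b)=p-Kp,\qquad2(a-b)=q+Kq.\tag{C.6}
$$

For any sequence $0\le\psi\le1$, we also have

$$
\langle x,Kx\rangle=\langle Px,(1-\psi)Px\rangle-\langle(P-P^*)x,(1-\psi)Px\rangle\ge-2\delta|x|^2.\tag{C.7}
$$

**Lemma C.2 (the gate hides).** Let $\theta=s_0^2/(100N)$. If $a_t^2+c_t^2\le\theta^2|\zeta_t|^2$ for $1\le t\le n$, then the hidden gate is the identity on a neighborhood of $(a,c,\zeta)$.

*Proof.* Try $c'=a$, $b=c$ and $\psi\equiv1$, which satisfy Equation C.3. Since $P$ is a causal contraction,
$$\rho_t^2\le8\sum_{s\le t}(a_s^2+c_s^2)\le9\theta^2\sigma_t^2.$$
At each time, either $\sigma_t>10N/s_0$ or $\rho_t\le30\theta N/s_0<s_0$. Either strict inequality makes Equation C.4 hold with $\psi_t=1$. These finitely many strict inequalities persist under small perturbations. Uniqueness of the solution completes the proof. ∎

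**Lemma C.3 (the gate transmits).** Suppose $N\le n/(\pi\tau)$, $c=Nv$ and $\zeta=0$. There is a signal $a$ with $|a|\le12$ such that, on times $1,\dots,n$, the hidden gate maps $(a,c)$ to $(c,a)$.

*Proof.* Restrict all sequences and norms to times $1,\dots,n$. Set $q=0$, and define $p$ and $\psi$ recursively from $p+Kp=4c$ and Equation C.4. Then $c'=c$ and $a=b=p/2-c$ have these values of $p,q$ and satisfy Equation C.6.

By Equation C.7, $|p|\le4N/(1-2\delta)\le5N$. Hence $\sigma_t=\rho_t\le5N$ and $\psi_t^+=1/N$. The times with $\rho_t\le1$ form an initial segment and contribute at most one to $|\psi Pp|^2$. At the remaining times, $\psi_t\le2/N$. Thus $|\psi Pp|\le11$.

Equation C.1 gives $|(1-P^2)c|\le4\pi\tau N/n\le4$. Moreover,
$$(1+P^2)(p-2c)=2(1-P^2)c+P(\psi Pp).$$
Equation C.7 with $\psi=0$ now gives $|p-2c|\le19/(1-2\delta)\le24$. ∎

**Lemma C.4.** At every input of the hidden gate, $|\psi x|\le2|P(\psi x)|+6h(x)$ for all $x\in\ell^2(\mathbb Z)$.

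*Proof.* Extend $(\psi^-_t,\psi^+_t)$ by $(1,0)$ for $t\le0$ and by $(0,1)$ for $t>n$. Since $\rho_t$ and $\sigma_t$ are nondecreasing, $\psi^-$ is nonincreasing and $\psi^+$ is nondecreasing. Also $\max(\psi^-,\psi^+)\le\psi\le\psi^-+\psi^+$.

It follows that the average $\bar\psi_t=\sum_kP_k\psi_{t-k}$ is at least $\max(\psi_t^-,\psi_{t-L}^+)$. By Equation C.1,
$$|\psi^-x|\le|\bar\psi x|,\qquad|\psi^+x|=|(S^L\psi^+)(S^Lx)|\le|\bar\psi x|+2h(x).$$
Finally, $|\bar\psi x-P(\psi x)|\le\sum_kP_k|x-S^kx|\le2h(x)$. ∎

The next lemma is the main estimate. Dots denote derivatives at an arbitrary input in an arbitrary direction. The carry appears on the right only through $h$, which the neighboring linear gate will control.

**Lemma C.5 (the gate nearly conserves energy).** If $\delta_0$ is small enough, then $E=|\dot c'|^2+|\dot b|^2-|\dot c|^2-|\dot a|^2$ satisfies
$$|E|\lesssim\delta\big(|\dot a|^2+|\dot b|^2+|\dot\zeta|^2+h(\dot c)^2\big).$$

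*Proof.* Put $W=|\psi P\dot p|+|\dot q|+|\dot\zeta|+h(\dot p)$ and $\mu=\dot\psi/\psi$. Note that $\mu$ vanishes outside $1,\dots,n$.

*Step 1: the variation of $\psi$.* By Equation C.5, $|\mu_t|\le\delta(|\dot\rho_t|/\rho_t+|\dot\sigma_t|/\sigma_t)$. We have
$$\frac{|\dot\rho_t|}{\rho_t}\le\frac{\sum_{s\le t}|\xi_s||\dot\xi_s|}{\sum_{s\le t}|\xi_s|^2}.$$
Hardy's inequality with weights $|\xi_t|^2$ gives $\sum_t|\xi_t|^2(\dot\rho_t/\rho_t)^2\le4|\dot\xi|^2$. The same argument with $(\xi,\zeta)$ in place of $\xi$ gives $\sum_t|\xi_t|^2(\dot\sigma_t/\sigma_t)^2\le4(|\dot\xi|^2+|\dot\zeta|^2)$. Hence
$$|\mu\xi|\le4\delta|\dot\xi|+2\delta|\dot\zeta|.$$
Differentiating the definition of $\xi$ gives $|\dot\xi|\le|\psi P\dot p|+|\dot q|+|\mu\xi|$. Since $4\delta\le1/2$, we obtain $|\mu\xi|\le8\delta W$. In components,

$$
|\dot\psi\,Pp|\le8\delta W,\qquad|\dot\psi\,Pq|\le|\mu\,Pq|\le8\delta W.\tag{C.8}
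$$

*Step 2: $|E|\lesssim\delta W^2$.* The derivatives of $Kp$ and $Kq$ are
$$U=K\dot p-P(\dot\psi\,Pp),\qquad V=K\dot q-P(\dot\psi\,Pq).$$
Equation C.6 and the definitions of $p,q$ give
$$2(\dot a+\dot b)=\dot p-U,\quad2(\dot a-\dot b)=\dot q+V,\quad2(\dot c'+\dot c)=\dot p+U,\quad2(\dot c'-\dot c)=\dot q-V.$$
Therefore
$$2E=\langle U,\dot q\rangle-\langle\dot p,V\rangle=\langle(K-K^*)\dot p,\dot q\rangle-\langle P(\dot\psi\,Pp),\dot q\rangle+\langle\psi P^*\dot p,\ \mu\,Pq\rangle.$$
With $\Delta=P-P^*$, we have
$$K-K^*=(P+P^*)\Delta-\Delta\psi P-P^*\psi\Delta.$$
Equation C.1 gives $|(K-K^*)\dot p|\le6\delta h(\dot p)+2\delta|\psi P\dot p|$ and $|\psi P^*\dot p|\le|\psi P\dot p|+2\delta h(\dot p)$. Together with Equation C.8, this bounds each of the three terms by $O(\delta W^2)$.

*Step 3: bounding $W$.* Write $W_0=|\dot a|+|\dot b|+|\dot\zeta|+h(\dot c)$. We have
$$(1+K)\dot q=2(\dot a-\dot b)+P(\dot\psi\,Pq),$$
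so Equations C.7 and C.8 give $|\dot q|\lesssim W_0+\delta W$. Since $p=q+2(b+c)$, the same bound holds for $h(\dot p)$. Next,
$$P(\psi P\dot p)=2(\dot a+\dot b)-P(\dot\psi\,Pp)-(1-P^2)\dot p,$$
so the same bound holds for $|P(\psi P\dot p)|$. Lemma C.4 with $x=P\dot p$ extends it to $|\psi P\dot p|$.

Thus $W\lesssim W_0+\delta W$. For small $\delta_0$ this gives $W\lesssim W_0$, and Step 2 completes the proof. ∎

### C.3 The Hard Flow

**Definition C.3.** Take $2N$ signals $X_1,Y_1,\dots,X_N,Y_N$ with values in $\mathbb R^D$, and unit vectors $e_1,\dots,e_N\in\mathbb R^D$.

- The map $\Lambda_j$ applies the linear gate to $(a,c)=(X_j,Y_j)$ in each of the $D$ coordinates. It does not depend on the unit vectors.
- The map $H_j$ applies the hidden gate to $(a,c)=(\langle e_j,Y_j\rangle,\langle e_{j+1},X_{j+1}\rangle)$, replacing these components by $(c',b)$. Here $\zeta$ consists of the part of $Y_j$ orthogonal to $e_j$ and the part of $X_{j+1}$ orthogonal to $e_{j+1}$.

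Let
$$F=\Lambda_1\circ H_1\circ\Lambda_2\circ\cdots\circ H_{N-1}\circ\Lambda_N,$$
and let $f$ be its restriction to the first $n$ times. This is a smooth additive flow of width $w=2ND$.

Consider the components of $X_j$ and $Y_j$ along $e_j$. The carry moves through them in the order
$$Y_N\to X_N\to Y_{N-1}\to\cdots\to Y_1\to X_1.$$
The outgoing carry of each gate is the incoming carry of the next. The first carry and the side signals $a$ are distinct components of the input of $F$. The last carry and the side signals $b$ are distinct components of its output. The parts of $(X_j,Y_j)$ orthogonal to $e_j$ are changed only by $\Lambda_j$.

**Lemma C.6.** There is an absolute constant $C_1$ such that $f\in\mathcal F(n,\kappa)$ whenever

$$
\lambda+C_1\delta\le\kappa(\lambda^{-1}-C_1\delta).\tag{C.9}
$$

*Proof.* Let $\dot y=DF(x)\dot x$, and let $E_j$ be the energy change at $H_j$. The signal $\zeta$ of $H_j$ consists of a part of the input $Y_j$ of $F$ and a part of its output $X_{j+1}$. The incoming carry of $H_j$ comes from $\Lambda_{j+1}$, so Lemma C.1 bounds $h(\dot c)$ by the side signals of that gate. Summing Lemma C.5 over $j$ counts each component of $\dot x$ and $\dot y$ a bounded number of times. Hence
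$$\sum_j|E_j|\le C_1\delta(|\dot x|^2+|\dot y|^2).$$

Now add the energy identities of the hidden gates and the first inequality of Equation C.2 for each $\Lambda_j$, in an orthonormal basis containing $e_j$. The intermediate carries cancel. Each output component has weight at least $\lambda^{-1}$, and each input component has weight at most $\lambda$. Thus
$$\lambda^{-1}|\dot y|^2\le\lambda|\dot x|^2+C_1\delta(|\dot x|^2+|\dot y|^2).$$
The second inequality of Equation C.2 gives the same bound with $\dot x$ and $\dot y$ exchanged.

By Equation C.9, the diffeomorphism $F$ and its inverse have derivatives of norm at most $\sqrt\kappa$, so both are $\sqrt\kappa$-Lipschitz. By causality, $f$ and $f^{-1}$ are obtained from them by padding with zeros and truncating, so they have the same bounds. ∎

From now on, assume Equation C.9, let $n$ be large in terms of $\kappa,\lambda,\delta$, and set
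$$N=\Big\lfloor(100\kappa)^{-2}\big(n/(\pi\tau)\big)^\alpha\Big\rfloor,\qquad D=\lceil16n/\theta^2\rceil.$$
Since $N\le n^\alpha$, the width satisfies

$$
w\lesssim nN^{3+8/\delta}\le n^{4+8\alpha/\delta}.\tag{C.10}
$$

Let the target $y$ have $X_{1,t}=Nv_te_1$ and all other entries zero. Let $x^\circ$ have $Y_{N,t}=Nv_te_N$ and all other entries zero.

**Lemma C.7.** The solution $x^*=f^{-1}(y)$ satisfies $|x^*-x^\circ|\le N/20$.

*Proof.* Construct an input $\tilde x$ for which every carry equals $Nv$ and all orthogonal parts vanish. Use the side signal $NA^{1/2}v$ at each linear gate and the side signal of Lemma C.3 at each hidden gate. At every gate the two side signals are equal. By Lemmas C.1 and C.3, both $|\tilde x-x^\circ|$ and $|f(\tilde x)-y|$ are at most
$$N\sqrt{N(\pi\tau/n)^\alpha}+12\sqrt N\le\frac N{100\kappa}+12\sqrt N.$$
Since $f^{-1}$ is $\sqrt\kappa$-Lipschitz, $|x^*-x^\circ|$ is at most $1+\sqrt\kappa$ times this. For large $n$, that is at most $N/20$. ∎

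### C.4 Round Complexity

**Lemma C.8.** Draw $e_1,\dots,e_N$ independently and uniformly. Consider an algorithm that is given $y$ and makes at most $N-2$ rounds of at most $2^n$ queries, each returning $f$ and all its derivatives at a point. With probability $1-o(1)$, its output satisfies $|\hat x-x^*|\ge0.9N$.

*Proof.* Fix the randomness of the algorithm. Let $f^{[r]}$ be $f$ with every $H_j$, $j>r$, replaced by the identity. It depends only on $e_1,\dots,e_{r+1}$.

Consider an ideal run in which round $r$ is answered using $f^{[r]}$. Since $y$ depends only on $e_1$, the queries of round $r$ depend only on $e_1,\dots,e_r$.

For such a query, let $X_j^+=GX_j+BY_j$. Call the query *good* if, for all $j>r$ and $t\le n$,
$$|\langle e_j,Y_{j,t}\rangle|\le\tfrac\theta2|Y_{j,t}|,\qquad|\langle e_j,X^+_{j,t}\rangle|\le\tfrac\theta2|X^+_{j,t}|.$$
By Fact 3 and a union bound, every query in the ideal run is good except with probability at most $4N^2n\,2^ne^{-2n}=o(1)$.

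At a good query, use downward induction on $j>r$. The hidden gates applied before $H_j$ act as the identity, so $H_j$ receives $(Y_j,X^+_{j+1})$. Goodness gives
$$a_t^2+c_t^2\le\tfrac{\theta^2}4\big(a_t^2+c_t^2+|\zeta_t|^2\big).$$
By Lemma C.2, $H_j$ is the identity near its input. Thus $f=f^{[r]}$ near the query, and their derivatives there agree. When all queries are good, the real and ideal runs coincide.

The ideal output $\hat x$ is independent of $e_N$. Fact 3, applied to $\sum_tv_t\hat Y_{N,t}$, gives $|\langle\hat x,x^\circ\rangle|\le\frac\theta2N|\hat x|$ with probability $1-o(1)$. In that event $|\hat x-x^\circ|^2\ge(1-\theta^2/4)N^2$. Lemma C.7 completes the proof. ∎

**Theorem C.1.** Let $\kappa>1$ and $0<\gamma<\alpha(\kappa)$. For all large $n$ there is a width $w\le n^{O_{\kappa,\gamma}(1)}$ with the following property. For every randomized algorithm making at most $n^\gamma$ rounds of at most $2^n$ queries, even with all derivatives returned, there are a smooth additive $f\in\mathcal F(n,\kappa)$ of width $w$ and a target $y$ such that
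$$\Pr\big(|\hat x-x^*|\ge0.85\,|x^*|>0\big)\ge0.99.$$

*Proof.* Choose $1<\lambda<\sqrt\kappa$ with $\alpha=\alpha(\lambda^2)>\gamma$, and then choose $\delta$ small enough for Equation C.9. For large $n$, $N-2\ge n^\gamma$. By Lemma C.8 and averaging, some choice of $e_1,\dots,e_N$ gives $|\hat x-x^*|\ge0.9N$ with probability at least $0.99$. Lemma C.7 gives $0<|x^*|\le1.05N$. The conditioning and the width follow from Lemma C.6 and Equation C.10. ∎

Such an algorithm cannot have accuracy $1/2$. This proves the lower bound in Equation 1.1.

**Corollary C.1.**

1. There is an absolute $c>0$ such that, for every $\kappa>1$ and all large $d$, inverting flows in $\mathcal F(d,\kappa)$ with scalar tokens to accuracy $1/2$ requires at least $d^{\,c\min(1,\kappa-1)}$ rounds of polynomially many queries.
2. This bound and that of Theorem C.1 also hold for sampling from the flow to within total variation distance $0.9$.

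*Proof.* For the first claim it suffices to treat $1<\kappa\le2$. Take $\lambda=\kappa^{1/4}$ and $\delta=c_1(\kappa-1)$. Since $\kappa/\lambda-\lambda\ge(\kappa-1)/3$, Equation C.9 holds for a small absolute $c_1$.

Here $\alpha=\alpha(\sqrt\kappa)$ is within constant factors of $\kappa-1$, so $\alpha/\delta\lesssim1$. By Equation C.10, $nw\le n^{C_2}$ for an absolute $C_2$. An additive flow remains autoregressive when each coordinate is regarded as a token. Take $n=\lfloor d^{1/C_2}\rfloor$ and append identity coordinates to reach dimension $d$. For large $d$, $2^n$ exceeds any fixed polynomial in $d$, and $N-2\ge d^{c(\kappa-1)}$. Lemmas C.7 and C.8 give the claim.

For the second claim, let $d$ be the total dimension and put $\tilde f(x)=d\,(f(x/d)-y)$. This flow is additive, satisfies Equation 3.1, and can be queried through $f$. Moreover,
$$|\tilde f^{-1}(z)-d\,x^*|\le\sqrt\kappa\,|z|.$$
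Its distribution therefore gives mass $1-o(1)$ to the ball of radius $dN/2$ around $d\,x^*$.

Apply Lemma C.8 to the output of a sampler divided by $d$. For some choice of $e_1,\dots,e_N$, a sampler with at most $N-2$ rounds lands in this ball with probability $o(1)$. Its total variation error is $1-o(1)$. ∎
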